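# No Extreme Regret for Tame Objectives

Claude

*Autonomous unpublished manuscript*

**Abstract.** Random search needs a sampling distribution, and one would like to choose among $K$ candidates on the fly at no asymptotic cost. Nishihara, Lopez-Paz and Bottou showed that every policy can be made $K$ times slower than the best candidate, and asked which assumptions on the objective prevent this. We give a sharp answer. One policy, which knows nothing about the instance, has no extreme regret on every tame objective whose minimum is attained with probability zero. This includes the objectives built from analytic pieces, exponentials and logarithms. On the Denjoy–Carleman scale of smoothness there is a dichotomy: the minimax extreme regret is $1$ on every quasianalytic class, and on every other class no policy improves on a fixed mixture. Convexity does not remove the factor $K$. For subanalytic objectives, any superlogarithmic number of extra evaluations suffices to match the optimal oracle, and a logarithmic number does not. The main tool is a theorem that integrals of nonnegative tame functions are tame up to an arbitrarily small relative error.

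## 1 Introduction

Suppose that we tune the hyperparameters $\omega$ of a learning algorithm by random search (Bergstra and Bengio, 2012), in order to minimize a validation loss $f(\omega)\in[0,1]$. We have $K$ ways to sample $\omega$, which may differ in their ranges, scales or model families. At each step we pick one and observe the loss. We would like to do as well as someone who knew in advance which to use.

Let $F_k$ be the distribution function of the loss under the $k$th choice, and put

$$G=\max_k F_k,\qquad y_*=\inf\{y:G(y)>0\},\qquad m(T)=\int_{y_*}^1(1-G(y))^T\,dy .$$

The following elementary bound describes the target.

**Lemma 1.** *However the choices are made, the expected minimum of $T$ losses is at least $y_*+m(T)$.*

*Proof.* Given the past, each loss exceeds $y$ with probability at least $1-G(y)$. So all $T$ losses do with probability at least $(1-G(y))^T$. Integrate over $y\in[0,1]$. ∎

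To approach this bound, we must learn which $F_k$ is largest at levels that we have not yet reached. Nishihara et al. (2016) proved that this is impossible in general. For every policy, there are distributions on which it is about $K$ times slower than the best single choice at infinitely many horizons. They posed the problem of finding plausible assumptions on the *objective* and working out what these imply for the induced distributions. They suggested coordinate-wise quasiconvexity as a candidate. Later positive results have instead placed assumptions directly on the tails of the $F_k$.

We solve the problem on the classical scale of smoothness classes, where the dividing line is quasianalyticity (Theorem 8). The positive half holds much more widely. It covers nonsmooth objectives of the kind produced by training neural networks, including the randomness of initialization (Theorem 9). The suggested assumption does not suffice, and neither does joint convexity (Theorem 10).

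## 2 The Extreme Bandit Setting

An *instance* has $K\ge2$ arms. Arm $k$ consists of a probability density $\rho_k$ on $\mathbb R^{d_k}$ and an objective $f_k:\mathbb R^{d_k}\to[0,1]$. Pulling it returns the cost $f_k(\omega)$ for a fresh $\omega\sim\rho_k$. We write $\mu_k$ for the law of this cost. The arms may share a single objective $f$.

A policy $\pi$ chooses each arm from the past choices and costs, possibly at random. Let $J_T^\pi$ be the expected minimum of its first $T$ costs. Let $J_T^*$ be the same quantity for the *optimal oracle*, the best policy among those that know the instance and $T$.

**Definition 2** (Nishihara et al., 2016). The extreme regret of $\pi$ is

$$R_T^\pi=\frac1T\min\{T'\ge1: J^\pi_{T'}\le J_T^*\}.$$

The policy has *no extreme regret* on an instance if $\limsup_T R^\pi_T\le1$.

Our lower bounds also hold against the weaker *single-armed oracle*, which plays the best single arm for the horizon $T$.

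Throughout the paper, instances are required to satisfy

$$G(y_*)=0. \tag{1}$$

That is, no arm returns the exact optimum with positive probability. Under (1), $J_T^*$ is strictly decreasing, so $R_T^\pi\ge1$. Without (1), even step functions cause trouble.

**Example 3.** Run $\pi$ on arms that always return $1$. For infinitely many $T'$, some fixed arm is pulled at most $T'/K$ times in expectation during the first $T'$ steps. Change this arm so that it returns $0$ with probability $p\in(0,1)$. Jensen's inequality gives $J^\pi_{T'}\ge(1-p)^{T'/K}$ at these times, whereas $J_T^*=(1-p)^T$. Hence $\limsup_TR_T^\pi\ge K$.

### 2.1 Fixed Mixtures

Suppose that the arms share an objective on a compact box $\Omega$. Let $V$ be the least number for which some probability vector $w$ satisfies

$$\max_k\rho_k\le V\sum_k w_k\rho_k\quad\text{almost everywhere.} \tag{2}$$

Then $1\le V\le K$, and $V=K$ when the supports are disjoint. For the uniform and log-uniform distributions on $[10^{-5},1]$, we have $V\approx1.91$. This much can be guaranteed without any learning.

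**Lemma 4.** *The policy that draws its arms independently from $w$ has $\limsup_TR_T^\pi\le V$.*

*Proof.* Each cost is at most $y$ with probability at least $G(y)/V$. Fix $\varepsilon>0$ and let $T'=\lceil(1+2\varepsilon)VT\rceil$. By (1), there is $y_0>y_*$ such that $e^{-(1+2\varepsilon)G}\le(1-G)^{1+\varepsilon}$ on $[y_*,y_0]$. Therefore

$$J_{T'}^\pi\le y_*+m((1+\varepsilon)T)+e^{-TG(y_0)}.$$

We also have

$$m(T)-m((1+\varepsilon)T)=\int_{y_*}^1(1-G)^T\big(1-(1-G)^{\varepsilon T}\big)\,dy. \tag{3}$$

Restrict this integral to a closed interval on which $G>0$ and $1-G\ge e^{-G(y_0)/2}$. This shows that (3) exceeds $e^{-TG(y_0)}$ for large $T$. Lemma 1 then gives $J_{T'}^\pi\le J_T^*$. ∎

## 3 Objective Models

The first model measures smoothness by the growth of derivatives.

**Definition 5** (Denjoy–Carleman class). Let $M_0=1$, and let $M_n/n!$ be nondecreasing and log-convex. The class $\mathcal C_M$ on a box $\Omega$ consists of the functions that are smooth on a neighborhood of $\Omega$ and satisfy $|\partial^\alpha f|\le A^{|\alpha|+1}M_{|\alpha|}$ there, for some $A$ and all $\alpha$. The class is *quasianalytic* if

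$$\sum_n M_n/M_{n+1}=\infty .$$

The choice $M_n=n!$ gives the analytic functions. The choice $M_n=n!\prod_{i=1}^n\log^s(e+i)$, with $s\ge 0$, is quasianalytic exactly when $s\le1$.

The second model allows kinks, jumps and unbounded domains. A *structure* is a collection of subsets of the spaces $\mathbb R^n$ that contains the semialgebraic sets and is closed under Boolean operations, products and projections. Its members, and the functions whose graphs are members, are *definable*. It is *o-minimal* if every definable subset of $\mathbb R$ is a finite union of points and intervals. It is *polynomially bounded* if every definable function of one variable is eventually bounded by a polynomial.

The restrictions of analytic functions to compact boxes generate a structure $\mathbb R_{\rm an}$ with both properties. We call its functions *subanalytic*. For a structure $\mathcal S$, let $\mathcal S_{\exp}$ be the structure generated by $\mathcal S$ and the exponential function on all of $\mathbb R$.

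**Definition 6** (tame instance). An instance is *tame* if all $f_k$ and $\rho_k$ are definable in $\mathcal S_{\exp}$, for some polynomially bounded o-minimal structure $\mathcal S\supseteq\mathbb R_{\rm an}$.

**Example 7.** Train a network with ReLU, sigmoid and softmax units for a bounded number of gradient steps, in exact arithmetic, and let $f_k$ be its squared validation loss scaled to $[0,1]$. Let $\omega$ collect the hyperparameters, the initial weights and the minibatch order, with discrete choices encoded by intervals. Sample the coordinates from uniform, log-uniform, normal or log-normal distributions. Every function involved is built from finitely many arithmetic operations, comparisons, exponentials and logarithms, so the instance is tame.

The two models are linked by a theorem of Rolin et al. (2003): *the functions in a quasianalytic class $\mathcal C_M$ are all definable in one polynomially bounded o-minimal structure containing $\mathbb R_{\rm an}$.*

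## 4 Main Result

Theorem 8 determines the minimax extreme regret of every Denjoy–Carleman class. Either a policy can match the optimal oracle, or observing the costs is of no use in the worst case.

**Theorem 8.** *Fix subanalytic densities $\rho_1,\dots,\rho_K$ on a box $\Omega$, and let $V$ be as in (2). Then*

$$\inf_\pi\ \sup_{f\in\mathcal C_M}\ \limsup_{T\to\infty}R_T^\pi=\begin{cases}1&\text{if }\sum_nM_n/M_{n+1}=\infty,\\ V&\text{otherwise,}\end{cases}$$

*where $f$ ranges over the objectives with values in $[0,1]$ that satisfy (1).*

The first case is a consequence of a more general result.

**Theorem 9.** *There is a deterministic policy that has no extreme regret on every tame instance. It uses only comparisons between costs, and it does not know the horizon, the densities, the dimensions or the structure $\mathcal S$.*

Convexity cannot take the place of tameness.

**Theorem 10.** *Suppose that $\mathcal C_M$ is not quasianalytic. Let arm $k$ sample the $k$th coordinate of $\omega\in[-1,1]^K$ uniformly and set the others to zero. For every policy, there is a separable convex $f\in\mathcal C_M$ with a unique minimizer such that $\limsup_TR_T^\pi\ge K$.*

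Finally, we count the extra evaluations $\Delta_T^\pi=TR_T^\pi-T$ needed to match the oracle. Write $\log_i$ and $\exp_i$ for the $i$-fold iterates.

**Theorem 11.**

*(A) If $g(T)/\log T\to\infty$, then some policy satisfies $\Delta_T^\pi\le g(T)$ for all large $T$ on every subanalytic instance.*

*(B) There is a semialgebraic instance with the following properties. If $\limsup_TR_T^\pi$ is finite on each semialgebraic instance, then $\Delta_T^\pi/\log T\to\infty$ on this one. If it is finite on each tame instance, then for every $i$ we eventually have $\Delta_T^\pi\ge T/\log_iT$ on this one.*

Section 4.1 translates tameness into conditions on the $F_k$, and Section 4.2 uses them to prove Theorem 9. Section 4.3 gives the lower bound. Theorems 8 and 10 are proved in Sections 4.4 and 4.5, and Theorem 11 in Appendix A.

### 4.1 From Objectives to Distributions

Fix $\mathcal S$ as in Definition 6. In this section, "definable" refers to $\mathcal S_{\exp}$ unless we say otherwise. A definable function of one variable cannot oscillate. The difficulty is that $F_k$ is an integral, and integrals of definable functions need not be definable. We show that they are close enough.

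**Theorem 12.** *For every definable $\varphi:\mathbb R^n\times\mathbb R^d\to[0,\infty]$ and every $\varepsilon>0$, there is a definable $\Psi:\mathbb R^n\to[0,\infty]$ such that*

$$\frac{\Psi(t)}{1+\varepsilon}\le\int_{\mathbb R^d}\varphi(t,\omega)\,d\omega\le(1+\varepsilon)\Psi(t)\qquad\text{for all }t .$$

We use the monotonicity and $C^1$ cell decomposition theorems (van den Dries, 1998), together with three further known results.

- **(O1)** $\mathcal S_{\exp}$ is o-minimal, and each definable function is given piecewise by *terms*, that is, finite compositions of $\mathcal S$-definable functions, $\exp$ and $\log$ (van den Dries and Speissegger, 2000).
- **(O2)** Each definable function of one variable is eventually bounded by some $\exp_i$ (Lion et al., 2003).
- **(O3)** Let $\mathbb A\subseteq\mathbb B$ be elementary extensions of the real field with the structure $\mathcal S$. Suppose that $\mathbb B$ is generated from $\mathbb A$ and $r$ further elements by $\mathcal S$-definable functions. Then for any nonzero $u_0,\dots,u_r\in\mathbb B$, there are real $\lambda_j$, not all zero, such that $\prod_j|u_j|^{\lambda_j}$ lies between two positive real multiples of a positive element of $\mathbb A$. This is the Wilkie inequality (van den Dries, 1997), applied to the convex hull of $\mathbb R$.

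The proof adapts asymptotic integration in Hardy fields of finite rank (Rosenlicht, 1983) so that it works uniformly in the parameter $t$.

*Proof of Theorem 12.* Since $\varphi\ge0$, relative errors are preserved by integration. By Tonelli's theorem and induction, we may assume $d=1$. We will prove the following claim.

> For each $\varepsilon\in(0,1)$, there are finitely many definable functions $h_i(t)$ and $\Phi_i(t,x)$ such that, whenever $0<\varphi(t,x)<\infty$, some $i$ satisfies $x=h_i(t)$ or $|\partial_x\Phi_i/\varphi-1|<\varepsilon$ at $(t,x)$.

Given the claim, take a cell decomposition compatible with these conditions and with the sets $\{\varphi=0\}$ and $\{\varphi=\infty\}$. It cuts each line $\{t\}\times\mathbb R$ into boundedly many points and intervals. On each interval, either $\varphi$ is identically $0$ or $\infty$, or its integral is approximated by the increment of a single $\Phi_i$. These increments are definable functions of $t$. Summing them and adjusting $\varepsilon$ gives $\Psi$.

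*Step 1: a generic point.* Suppose that the claim fails. By the compactness theorem, some elementary extension of $\mathcal S_{\exp}$ contains a point $(t,x)$ with $0<\varphi(t,x)<\infty$ at which every definable $h$ and every definable $\Phi$ fails. Let

$$\mathbb A=\{h(t):h\text{ definable}\}.$$

This is an elementary substructure containing $\mathbb R$, and $x\notin\mathbb A$. By o-minimality, any property of $x$ definable from $t$ holds on an open interval around $x$ with endpoints in $\mathbb A\cup\{\pm\infty\}$.

In particular, each element $u=h(t,x)$ has a well-defined derivative $u'=\partial_xh(t,x)$. Write $u^\dagger=u'/u$ and $a=\varphi(t,x)$. We obtain a contradiction by finding such an element $\Phi$ for which $\Phi'/a-1$ is infinitesimal.

*Step 2: steady elements.* Call $u\ne0$ *steady* if $|u|$ lies between two positive real multiples of a positive element of $\mathbb A$. Since $\mathbb R\subseteq\mathbb A$, a steady element has the form $c(1+e)$ with $c\in\mathbb A$ and $e$ infinitesimal. An unsteady $u$ has $u^\dagger\ne0$, since otherwise $u\in\mathbb A$. We claim that

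$$e\text{ infinitesimal and }u\text{ unsteady}\quad\Longrightarrow\quad e'/u^\dagger\text{ infinitesimal}. \tag{4}$$

Suppose instead that $|u^\dagger|\le N|e'|$ for an integer $N$. Then on an interval as in Step 1, the functions $e$ and $u$ are $C^1$, neither $u$ nor $e'$ vanishes, $|e|<1$, and $|u^\dagger|\le N|e'|$. So $\log|u|$ varies by at most $2N$ on this interval. The interval contains a point of $\mathbb A$, at which the value of $u$ lies in $\mathbb A$. Hence $u$ is steady, which proves (4).

*Step 3: a field of finite rank.* By (O1), $a$ is the value of a term at $(t,x)$. Let $\mathbb B$ be generated, using $\mathcal S$-definable functions, from $\mathbb A$, $x$ and the values of the subterms. Let $r$ be the number of generators added to $\mathbb A$.

The field $\mathbb B$ is closed under differentiation. To see this, consider the set of $u\in\mathbb B$ with $u'\in\mathbb B$. It contains $\mathbb A$ and $x$. It is closed under $\mathcal S$-definable functions by the chain rule, which applies because the arguments stay in one $C^1$ cell on an interval around $x$. It contains each subterm by induction, since $(\exp u)'=u'\exp u$ and $(\log u)'=u'/u$. So it is all of $\mathbb B$.

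*Step 4: the antiderivative.* If $a=c(1+e)$ is steady, take $\Phi=cx$. Otherwise put $u_0=a$. Given an unsteady $u_j\in\mathbb B$, define $u_{j+1}\in\mathbb B$ by

$$a=u_{j+1}\,u_j^\dagger .$$

If $u_{j+1}=c(1+e)$ is steady, take $\Phi=c\log|u_j|$. If it is unsteady, let $\theta=u_j^\dagger/u_{j+1}^\dagger$, so that $a=\theta u_{j+1}'$. There are three cases.

1. If $\theta$ is infinitely close to a real number $\theta_0\ne0$, take $\Phi=\theta_0u_{j+1}$.
2. If $\theta$ is infinitesimal, take $\Phi=\theta u_{j+1}$. Then $\Phi'=a(1+\theta'/u_j^\dagger)$, and (4) applies.
3. If $\theta$ is infinite, continue with $u_{j+1}$.

Suppose that the third case occurs $r$ times. Then $u_0,\dots,u_r$ are unsteady, and each $u_{j+1}^\dagger/u_j^\dagger$ is infinitesimal. By (O3), some nontrivial product $\prod_j|u_j|^{\lambda_j}$ is steady, say equal to $c(1+e)$. Taking logarithmic derivatives gives

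$$\sum_j\lambda_ju_j^\dagger=\frac{e'}{1+e}.$$

Divide by $u_i^\dagger$, where $i$ is the first index with $\lambda_i\ne0$. The left side becomes infinitely close to $\lambda_i$, while the right side becomes infinitesimal by (4). This is impossible, so the procedure stops and produces $\Phi$. ∎

We can now describe the distributions that tame objectives induce.

**Lemma 13.** *Every tame instance has the following properties.*

*(A) Each ratio $F_k(y)/G(y)$ has a limit as $y\downarrow y_*$, and the largest limit is $1$.*

*(B) $G$ is continuous on a right neighborhood of $y_*$.*

*(C) For some $i$ and all small $s>0$, the set $\{y:s\le G(y)\le8s\}$ has length at least $1/\exp_i(1/s)$.*

*Proof.* Apply Theorem 12 to $\varphi(y,\omega)=\rho_k(\omega)\mathbf 1[f_k(\omega)\le y]$. For each $\varepsilon$, the ratio $F_k/G$ is within a factor $(1+\varepsilon)^2$ of a definable function, which has a limit at $y_*$. The upper and lower limits of $F_k/G$ therefore agree. Since $\max_kF_k/G=1$, this gives (A).

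A definable set of positive measure has nonempty interior, and a definable function has finitely many level sets with nonempty interior. So each $\mu_k$ has finitely many atoms, which gives (B).

For (C), take a definable $\widehat G$ with $\widehat G/2\le G\le2\widehat G$. It is positive to the right of $y_*$ and tends to zero there by (1). So it is continuous and strictly increasing near $y_*$. The length of the interval on which $2s\le\widehat G\le4s$ is thus a positive definable function of small $s$. Apply (O2) to its reciprocal, as a function of $1/s$. ∎

### 4.2 Upper Bound for Tame Objectives

The policy has two parameters, a nondecreasing integer sequence $n(t)\ge1$ and a sequence $q(t)\in(0,1)$.

> At time $t$, if some arm has fewer than $n(t)$ *test samples*, draw a test sample from it. Otherwise play the *leader*: the arm for which the $\lceil q(t)n(t)\rceil$th smallest of its first $n(t)$ test samples is least. Break ties by index.

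At most $Kn(T)$ of the first $T$ steps are tests. We regard the test samples as drawn in advance, so that the leader is defined for every $t$. Given the test samples, all choices are determined and the remaining costs are independent.

The oracle's distance from the optimum can decay almost exponentially, so the probability of following a wrong leader must be even smaller. For this reason the parameters vary very slowly.

*Proof of Theorem 9.* Let $\ell(t)=2+\log^*t$, where $\log^*t$ is the least $i$ with $\log_it\le1$. Take

$$n(t)=\max_{s\le t}\lceil s/\ell(s)\rceil,\qquad q(t)=1/\ell(t).$$

Then $n(t)=o(t)$. Call an arm *good* if its limit in Lemma 13(A) is $1$, and *bad* otherwise. Choose $\gamma\in(0,1/4)$ so that all bad limits are at most $1-4\gamma$.

By (1) and Lemma 13(B), for large $t$ there is $y_t$ with $G(y_t)=(1+2\gamma)q(t)$, and $y_t\to y_*$. For large $t$, good arms have $F_k(y_t)\ge(1+\gamma)q(t)$ and bad arms have $F_k(y_t)\le(1-\gamma)q(t)$. Apply Chernoff's bound to the number of test samples that are at most $y_t$. This gives

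$$P(\text{the leader at time }t\text{ is bad})\le Ke^{-ct/\ell(t)^2}$$

for large $t$, where $c>0$ depends on the instance.

Fix $\varepsilon\in(0,1/5)$ and let $T'=\lceil(1+4\varepsilon)T\rceil$. For large $T$, a union bound shows that every leader between times $\varepsilon T$ and $T'$ is good, except with probability $e^{-c'T/\ell(T)^2}$. In that case, at least $(1+2\varepsilon)T$ of the first $T'$ steps play a good leader.

Choose $y_0>y_*$ so that $(1-F_k)^{1+2\varepsilon}\le(1-G)^{1+\varepsilon}$ on $[y_*,y_0]$ for all good arms. Conditioning on the test samples, we obtain

$$J_{T'}^\pi\le y_*+m((1+\varepsilon)T)+(1-G(y_0))^T+e^{-c'T/\ell(T)^2}. \tag{5}$$

Now restrict the integral (3) to the set in Lemma 13(C), with $s=\ell(T)^{-3}$. For large $T$ we have $\exp_i(1/s)\le T$ and $e^{-\varepsilon sT}\le1/2$, so

$$m(T)-m((1+\varepsilon)T)\ge\frac1{2T}\,e^{-16T/\ell(T)^3}.$$

This eventually exceeds the sum of the last two terms in (5). By Lemma 1, $J_{T'}^\pi\le J_T^*$ for all large $T$. Since $\varepsilon$ was arbitrary, the policy has no extreme regret. ∎

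### 4.3 Lower Bound for Every Policy

As in Nishihara et al. (2016), we build the instance in stages. Stage $j$ hides a region of probability about $p_j$ on which the cost is at most $a_j$. Lemma 14 isolates what is needed, so that we can build these regions into smooth objectives.

Fix $v>0$. For $j\ge2$, let $p_j,z_j,a_j\in(0,1]$ satisfy $a_j\le(z_j/2)^j$, and define

$$T_j'=\big\lfloor(1-j^{-1/2})\,v\log(1/a_j)/p_j\big\rfloor .$$

**Lemma 14.** *Suppose that a policy $\pi$ and an instance satisfy the following for each $j$.*

*(A) Some arm returns a cost of at most $a_j$ with probability at least $(1-O(1/j))p_j$.*

*(B) There are reference laws $\bar\mu_k$ on $[z_j,1]$ and functions $h_k$ with values in $(0,1]$ such that $\mu_k\ge h_k\bar\mu_k$ as measures, and*

$$\sum_kN_k\kappa_k\le(1+O(1/j))\,p_jT_j'/v .$$

*Here $\kappa_k=-\int\log h_k\,d\bar\mu_k$, and $N_k$ is the expected number of pulls of arm $k$ when $\pi$ runs for $T_j'$ steps on the reference laws.*

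*Then $\limsup_TR_T^\pi\ge v$.*

*Proof.* Let $k_t$ and $x_t$ be the arms and costs, and let $\bar{\mathbb E}$ denote expectation under the reference laws. A change of measure and Jensen's inequality give

$$P\Big(\min_{t\le T_j'}x_t\ge z_j\Big)\ge\bar{\mathbb E}\prod_{t\le T_j'}h_{k_t}(x_t)\ge\exp\Big(-\sum_kN_k\kappa_k\Big).$$

For large $j$, it follows that $J^\pi_{T_j'}>z_ja_j^{1-1/j}\ge2a_j$.

Let $T_j=\lceil(1+j^{-1/2})\log(1/a_j)/p_j\rceil$. For large $j$, the arm in (A) fails to reach $a_j$ in $T_j$ pulls with probability at most $a_j$. Its expected minimum is therefore at most $2a_j$. Hence $R_{T_j}^\pi\ge T_j'/T_j\to v$. ∎

In the next construction, the hidden regions are nested wells. The cutoff functions come from Lemma 16 in Appendix B, which is the only place where the failure of quasianalyticity is used.

**Lemma 15.** *In the setting of Theorem 8, suppose that $\mathcal C_M$ is not quasianalytic. For every policy and every $0<v<V$, some objective $f\in\mathcal C_M$ satisfies (1) and $\limsup_TR_T^\pi\ge v$.*

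*Proof.* Let $\nu_k$ be the measure with density $\rho_k$. The densities are continuous on an open set $U\subset\Omega$ of full measure. By (2), for each probability vector $w$ there is $\omega\in U$ with $v\sum_kw_k\rho_k(\omega)<\max_k\rho_k(\omega)$. This condition is open in $w$, so by compactness finitely many distinct points $\omega_1,\dots,\omega_N$ suffice. With $r_{bk}=\rho_k(\omega_b)/\max_l\rho_l(\omega_b)$, we have

$$\min_b\sum_kw_kr_{bk}\le1/v\quad\text{for every }w. \tag{6}$$

Let $Q_b(p)$ be the cube centered at $\omega_b$ with volume $p/\max_l\rho_l(\omega_b)$. For $j\ge2$, put

$$W_j(b)=Q_b(p_j)\cup\bigcup_{b'\ne b}Q_{b'}(p_j/j).$$

Define $P_j(b)$ in the same way, with every volume multiplied by $1-1/j$, and let $P_1(b)=\Omega$. Choose $p_j\downarrow0$ fast enough that, for all $b,b',k$:

- the cubes $Q_b(p_j)$ are disjoint and lie in $U$;
- $|\nu_k(Q_b(p))/p-r_{bk}|\le1/j$ for $p\le p_j$;
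- $W_j(b)\subset P_{j-1}(b')$ and $\nu_k(W_j(b))\le\nu_k(P_{j-1}(b'))/j$.

Lemma 16 gives smooth functions $\chi_{j,b}$ with values in $[0,1]$ that equal $1$ on $P_j(b)$, vanish outside $W_j(b)$, and satisfy $|\partial^\alpha\chi_{j,b}|\le A_jM_{|\alpha|}$. Put $a_1=1$ and $z_j=a_{j-1}$, and choose

$$0<a_j\le\min\{(z_j/2)^j,\ 2^{-j}/A_{j+1}\}.$$

For any sequence $b_2,b_3,\dots$, the function

$$f=1-\sum_{j\ge2}(a_{j-1}-a_j)\chi_{j,b_j}$$

belongs to $\mathcal C_M$ and takes values in $[0,1]$. It vanishes only at the points $\omega_b$, and it is at most $a_j$ on $P_j(b_j)$. So (1) and Lemma 14(A) hold.

We choose the $b_j$ in order. Let $\bar\mu_k$ be the cost laws of the objective obtained by stopping the sum at $j-1$. They depend only on the earlier choices and are supported on $[a_{j-1},1]$. Each has an atom at $a_{j-1}$ of mass $\beta_k\ge\nu_k(P_{j-1}(b_{j-1}))$. By (6), we can choose $b_j$ so that $\sum_kN_kr_{b_jk}\le T_j'/v$.

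The later terms change the objective only on $W=W_j(b_j)$. So we may take $h_k=1-\nu_k(W)/\beta_k$ at the atom and $h_k=1$ elsewhere, with $h_k\equiv1$ if $\beta_k=0$. Since $\nu_k(W)\le\beta_k/j$,

$$\kappa_k\le\frac{\nu_k(W)}{1-1/j}\le\big(r_{b_jk}+O(1/j)\big)p_j .$$

This gives Lemma 14(B). ∎

### 4.4 Proof of Theorem 8

If $\mathcal C_M$ is quasianalytic, then every instance in the theorem is tame, by Rolin et al. (2003). Theorem 9 bounds the minimax value by $1$, and $R_T^\pi\ge1$ always holds. Otherwise, Lemma 4 bounds the value above by $V$, and Lemma 15 bounds it below by every $v<V$. ∎

### 4.5 Proof of Theorem 10

A convex function cannot contain separate wells. Instead, we give one arm a long and nearly flat stretch at each stage. All arms descend by the same amount during the stage, so the values at the earlier stages do not depend on which arm was chosen.

Let $p_j=2^{-j^2}$ and $r_j=p_j/j$. By Lemma 16, there are even smooth probability densities $\psi_j$, supported in $[-r_j/4,r_j/4]$, with $|\psi_j^{(n)}|\le A_jM_n$. Put $a_1=1/(2K)$. For $j\ge2$, let

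$$z_j=a_{j-1}r_j,\qquad 0<a_j\le\min\{(z_j/2)^j,\ 2^{-j}/A_{j+1}\}.$$

Given $b_2,b_3,\dots\in\{1,\dots,K\}$, we draw a piecewise linear graph for each arm $k$, from left to right. On $[0,1]$ it has slope $-a_1$ and ends at height $z_2$. Stage $j\ge2$ starts at position $s_{k,j}$ and height $z_j$, where $s_{k,2}=1$. It consists of two segments, with slopes $-a_{j-1}$ and $-a_j$. The second has length

$$l_{k,j}=\begin{cases}p_js_{k,j}&\text{if }k=b_j,\\ r_j&\text{otherwise.}\end{cases}$$

The length of the first is chosen so that the stage ends at height $z_{j+1}$. It equals

$$r_j-\frac{a_j}{a_{j-1}}(r_{j+1}+l_{k,j})\in[r_j/2,r_j].$$

Here we used $a_j\le z_j/2$ and $s_{k,j}\le2$, which follows inductively from $s_{k,j+1}\le(1+2p_j)s_{k,j}$. The graph reaches height zero at $c_k=\lim_js_{k,j}\le2$.

Stage $j$ has one kink, at a point $t_{k,j}$, and the graph is that of $\sum_{j\ge2}(a_{j-1}-a_j)(t_{k,j}-x)_+$. Let $g_k$ be obtained by convolving the $j$th term with $\psi_j$. Because $\psi_j$ is even, this changes the function only within distance $r_j/4$ of $t_{k,j}$.

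The function $g_k$ is convex and nonincreasing. It is positive on $[0,c_k)$ and zero beyond $c_k$, and $g_k(0)\le1/K$. For $n\ge2$, we have $|g_k^{(n)}|\le M_{n-2}\sum_ja_{j-1}A_j$, and the series converges. Therefore

$$f(\omega)=\sum_{k=1}^K\Big[g_k\big(c_k(1-\omega_k)\big)+g_k\big(c_k(1+\omega_k)\big)\Big]$$

is a separable convex member of $\mathcal C_M$ with values in $[0,1]$, and it vanishes only at the origin. Arm $k$ returns $g_k(X)$, where $X$ is uniform on $[0,c_k]$. In particular, (1) holds.

We apply Lemma 14 with $v=K$. On the second segment of stage $j$, apart from a piece of length $r_j/4$, we have $g_k\le z_{j+1}+a_jl_{k,j}\le a_j$. Also,

$$\frac{c_k-s_{k,j}}{s_{k,j}}=\big(\mathbf 1[k=b_j]+O(1/j)\big)p_j. \tag{7}$$

So arm $b_j$ satisfies (A).

For (B), let $\bar\mu_k$ be the law of $g_k(X)$ given $X\le s_{k,j}$. It is supported on $[z_j,1]$ and depends only on $b_2,\dots,b_{j-1}$. We may therefore choose $b_j$ to be an arm with $N_{b_j}\le T_j'/K$. Take $h_k=s_{k,j}/c_k$. Then $\kappa_k$ is at most the quantity in (7), which gives (B). ∎

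## 5 Related Work

The extreme bandit problem is due to Cicirello and Smith (2005). The earlier guarantees of vanishing regret make assumptions on the tails of the arms:

- Carpentier and Valko (2014) and Achab et al. (2017) assume second-order Pareto tails.
- Bhatt et al. (2021) treat polynomial and exponential tails.
- Baudry et al. (2022) treat unbounded rewards. For a known horizon, they allow any tail that dominates the others by a constant factor, subject to a growth condition.
- Balef et al. (2025), motivated by hyperparameter optimization, treat bounded rewards with a gap between arms and linear behavior at the endpoint.

These works compare expected extremes at a common horizon. Theorem 9 concerns the ratio of horizons, and it assumes neither a form for the tails nor a gap. Its policy belongs to the same family as those of Bhatt et al. and Baudry et al., which combine order statistics with forced exploration.

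The stages and horizons in Lemma 14 follow Nishihara et al. (2016). Nested wells were used by van Enter and Ruszel (2007) to build Gibbs measures with no limit at zero temperature. Theorem 11(B) uses a change of measure in the manner of Lai and Robbins (1985). A similar need for superlogarithmic regret in ordinary bandits appears in Ashutosh et al. (2021).

For subanalytic functions, the form of sublevel volumes is known (Comte et al., 2000), and the analytic case underlies singular learning theory (Watanabe, 2009). These results do not cover unrestricted exponentials, such as the normal densities and softmax units of Example 7. Kaiser (2012) studies when parametric integrals lie in an o-minimal structure. Theorem 12 avoids that question by allowing a small relative error, and we are not aware of an earlier statement of it. Tameness is an established assumption in the analysis of gradient methods (Davis et al., 2020).

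## 6 Discussion

We have shown that choosing among sampling distributions is asymptotically free for tame objectives, and that quasianalyticity is the exact threshold on the Denjoy–Carleman scale. The hard objectives are assembled from infinitely many independent pieces near the optimum. Convexity permits such pieces, and a finite formula of the kind in Example 7 does not.

The guarantees are asymptotic for each instance, and the time at which they take effect depends on the instance. The policy of Theorem 9 explores far too much for practical use, and Theorem 11(B) shows that this is unavoidable for so large a class. Condition (1) excludes a misclassification rate on a finite validation set, for the reason shown in Example 3. We leave open whether Theorem 12 holds in every o-minimal structure.

## A Proof of Theorem 11

**Part (A).** Comte et al. (2000) show that the volume of a subanalytic family, where finite, is a polynomial in subanalytic functions of the parameter and their logarithms. This applies to $F_k(y)$, the volume of $\{(\omega,z):0<z<\rho_k(\omega),\ f_k(\omega)\le y\}$.

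Subanalytic germs in one variable are convergent Puiseux series. So, with $u=y-y_*\downarrow0$, each $F_k$ and each difference $F_k-F_l$ either vanishes identically or is asymptotic to $cu^\lambda|\log u|^\theta$, with $c\ne0$ and $\theta\ge0$. It follows that some arms have $F_k=G$ near $y_*$. Call these good. By (1), the exponent $\lambda$ of $G$ is positive. Hence there is $C\ge1$ such that every other arm has $F_k\le G-G^C$ near $y_*$.

Use the policy of Section 4.2 with

$$n(t)=1+\lceil h(t)\log t\rceil,\qquad q(t)=1/\log h(t).$$

Here $h\ge3$ is nondecreasing and tends to infinity so slowly that $Kn(2T)\le\min\{g(T),T\}/2$ for large $T$. At the level where $G=q+q^C/2$, every bad arm has $F_k\le q-q^C/2$. By Hoeffding's inequality, the leader at a large time $t$ is bad with probability at most $Ke^{-nq^{2C}/2}$, which decays faster than any power of $t$. So the total number $W$ of times with a bad leader has a tail that decays faster than any power.

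Let $D(T)=m(T)-m(T+1)=\int_{y_*}^1 G(1-G)^T\,dy$, which is decreasing. The length $Q(s)$ of $\{y\in(y_*,1]:G(y)\le s\}$ is regularly varying at zero with index $1/\lambda$. Splitting the integral over dyadic ranges of $TG$ shows that $D(T)$ is of order $Q(1/T)/T$. Thus $D(T/2)=O(D(2T))$, and $D(T)$ is at least a fixed negative power of $T$.

Let $T'=T+Kn(2T)+s$ for a constant integer $s$. For large $T$, at least $T+s-W$ of the first $T'$ steps play a good leader. When $W\le T/2$,

$$m(T+s-W)\le m(T)-sD(2T)+WD(T/2).$$

Conditioning on the test samples as in (5) gives

$$J^\pi_{T'}\le y_*+m(T)-sD(2T)+\mathbb E[W]\,D(T/2)+P(W>T/2)+e^{-cT}.$$

For a large enough constant $s$, this is at most $y_*+m(T)\le J_T^*$ for all large $T$. Hence $\Delta_T^\pi\le Kn(2T)+s\le g(T)$ eventually.

**Part (B).** Let all arms sample $\omega$ uniformly from $(0,1)$. In the base instance, $f_1(\omega)=(1+\omega)/2$ and the other objectives equal $1$. Then $J_T^*=\frac12+\frac1{2(T+1)}$. In a modified instance, $f_2$ is replaced on $(0,\eta)$ by an increasing function $b$ with $b(0+)=0$. Let $\beta(T)$ be the expected minimum of $T$ pulls of the modified arm.

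Suppose that $R_T^\pi\le C$ eventually on the modified instance. If the policy has not sampled $(0,\eta)$ with arm 2, its minimum is at least $1/2$. At a large time $t$, this event therefore has probability at most $2\beta(\lfloor t/C\rfloor)$. Let $N(t)$ count the pulls of arm 2. A change of measure shows that, in the base instance,

$$P(N(t)\le s)\le2(1-\eta)^{-s}\beta(\lfloor t/C\rfloor). \tag{8}$$

We use two choices.

- Let $s=L\log t$ for any fixed $L$, let $b(\omega)=\omega^4$, and choose $\eta$ with $(1-\eta)^{-L}\le e$. The modified instance is semialgebraic, and $\beta(T)=O(T^{-4})$.
- Let $s=t/\log_it$, $b(\omega)=1/\exp_{i+2}(1/\omega)$ and $\eta=1/2$. The modified instance is tame. Considering the interval $(0,1/\log_{i+1}T)$ gives $\beta(T)\le e^{-T}+e^{-T/\log_{i+1}T}$.

In both cases, (8) is $O(t^{-3})$. Outside this event, arm 1 is pulled at most $t-s$ times. So for large $t$, the base instance has

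$$J_t^\pi\ge\frac12+\frac1{2(t-s+1)}-O(t^{-3})\ge\frac12+\frac1{2(t-s+2)}.$$

Taking $t=TR_T^\pi\ge T$ gives $\Delta_T^\pi\ge s(T)-1$ for large $T$. Since $L$ and $i$ are arbitrary, both claims follow. ∎

## B Cutoff Functions

We need bump functions of arbitrarily small width, where the width affects only the leading constant in the bound on the derivatives. The construction is classical.

**Lemma 16.** *Suppose that $\sum_nM_n/M_{n+1}<\infty$. For every $w>0$, there are a constant $A$ and an even smooth probability density $\psi$, supported in $[-w,w]$, with $|\psi^{(n)}|\le AM_n$ for all $n$.*

*Consequently, if a closed cube $P$ lies in the interior of a cube $W$, there is a smooth $\chi$ with $\mathbf 1_P\le\chi\le\mathbf 1_W$ and $|\partial^\alpha\chi|\le A'M_{|\alpha|}$ for some $A'$ and all $\alpha$.*

*Proof.* Let $e_0=\eta$ and $e_n=\min\{\eta,2M_{n-1}/M_n\}$. This sequence is nonincreasing, and its sum is at most $w$ for small $\eta$, by dominated convergence. Let $\psi$ be the density of $\sum_ne_nU_n$, where the $U_n$ are independent and uniform on $[-1/2,1/2]$. By Hörmander (1983, Theorem 1.3.5), $\psi$ is smooth and

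$$|\psi^{(n)}|\le\frac{2^n}{e_0e_1\cdots e_n}.$$

Since $e_n=2M_{n-1}/M_n$ for all but finitely many $n$, the right side is at most $AM_n$.

For the second claim, convolve the indicator of an intermediate cube with $\prod_i\psi(\omega_i)$, for small $w$. Log-convexity and $M_0=1$ give $\prod_iM_{\alpha_i}\le M_{|\alpha|}$, which yields the bound. ∎
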